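# On Survivable Fat Trees: Exact Limits of Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a fat-tree access network, a terminal that loses its uplink must be relayed by a terminal at least as close to the root. The cheapest such protection can be found in polynomial time for a tree with one level (the Terminal Backup problem), and is NP-hard to find when the depth is unbounded. We determine how far the positive result extends. For every fixed number $L\ge2$ of levels and fixed link costs, solving one Terminal Backup instance per level gives an $(L+1)/2$-approximation, and every smaller constant ratio is NP-hard. We then consider unit demands, where each link has its own concave cost function of its total load in both directions. If two units cost at most $\gamma$ times as much as one, for a rational $\gamma\in(1,2]$, then the best ratio for a single level is exactly $\gamma$ unless P = NP. With arbitrary costs of this kind, the best ratio is 2 for $L\le2$, and lies between $(L+1)/2$ and $\lceil L/2\rceil+1$ for larger $L$.**

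## I. Introduction

### A. Motivation

An access network is usually a tree whose links grow in capacity toward the central office. To make it survivable, the operator buys extra links so that each terminal can hand its traffic to another terminal with a large enough uplink. Xu, Anshelevich and Chiang [1] formalized this task and studied its two extremes. For a tree with one level they obtained the Terminal Backup problem, which can be solved exactly through Simplex Cover [1], [2]. For multi-level trees they proved NP-completeness, using a tree that is a path through all the terminals.

Real access trees have only a few levels, and real links have costs that grow with capacity. This raises two questions about the exact algorithm.

*1) More Levels:* The hardness proof in [1] says nothing about two or three levels, and does not exclude an approximation scheme. The exact algorithm can be applied to each level separately, but this makes no attempt to share links between levels. How much can a better algorithm gain?

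*2) Concave Link Costs:* The exact algorithm can also be applied after replacing each cost function by a single number. How much can be gained by using the whole function?

We show that, in the worst case, nothing can be gained in either setting unless P = NP. Call $\rho$ the *threshold* of a problem if a polynomial-time $\rho$-approximation exists and every constant ratio in $[1,\rho)$ is NP-hard. Table I lists the thresholds, with new results in bold.

TABLE I
Approximation Thresholds for an Existing Fat Tree

| Levels | Fixed link costs | Link-dependent concave costs, unit demands |
|---|---|---|
| 1 | 1 [1], [2] | **2** (**γ** if two units cost at most γ times one) |
| 2 | **3/2** | **2** |
| fixed $L\ge3$ | **(L+1)/2** | **between (L+1)/2 and ⌈L/2⌉+1** |

### B. Overview and Organization

Our contributions are the following.

- We prove that the optima of the $L$ separate levels add up to at most $(L+1)/2$ times the joint optimum. All upper bounds in Table I come from a general form of this inequality.
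- We construct networks in which it is NP-hard to tell whether one path serves all clients at all scales, or almost no cost can be shared at all.
- We deduce that $(L+1)/2$ is optimal, even if all weights are 0 or 1 and the root has a single child.
- From the same networks, we deduce that $\gamma$ is optimal for one level with concave costs, even with two types of link.

Sec. II reviews earlier work, and Sec. III defines the problems. The algorithm is analyzed in Sec. IV. The two lower bounds are proved in Sec. V and VI, and Sec. VII concludes. Two proofs are given in the Appendix.

## II. Related Work

We summarize the closest results and indicate which of their ideas we use.

**Terminal Backup**

Polynomial solvability is due to Anshelevich and Karagiozova [2] and Xu et al. [1]. Later work treats higher connectivity [3], [4] and more general degree constraints [5], [6]. In those problems terminals have no levels.

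**Priority Steiner Tree and Cost-Distance**

In Priority Steiner Tree, each terminal must reach the root over links of sufficient priority [7]. In Cost-Distance, each link has a fixed cost and a per-unit cost [8]. Both have logarithmic approximations. Chuzhoy et al. [9] proved $\Omega(\log\log n)$ hardness for both, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Gholami and Hajiaghayi [10] recently proved logarithmic integrality gaps.

We borrow two ideas from [9], [10]. One is to attach sources and sinks alternately at finer and finer scales. The other is to imitate priorities by rapidly growing per-unit costs. The bounds in these papers are asymptotic and do not determine the ratio for any fixed number of levels. The number $(L+1)/2$ also occurs as the ratio of a heuristic for multi-level Steiner trees [11], but that problem has constant approximations independent of $L$.

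**Covering Colors by Paths and Trees**

Our basic gadget is the set system of Lund and Yannakakis [12]. Its recursive composition, analyzed as a branching process, follows the work on Group Steiner Tree in [13], [14]. Collecting many colors along a path is already known to be hard to approximate [15], [16]. Lemma 3 is a form of this fact with the exact completeness that we need, and we prove it in full.

To our knowledge, no threshold was previously known for the fat-tree problem with a fixed number $L\ge2$ of levels, or for Terminal Backup with concave costs.

## III. Fat Tree and Relay Path Problems

We are given an undirected graph $G$ of candidate links with nonnegative rational weights $w_e$. Its nodes are terminals, including a root $r$, and Steiner nodes. We are also given an existing tree $T$ on the terminals, whose links are distinct from the candidate links. Let $P(v)$ be the path from $v$ to $r$ in $T$, and let $level(v)$ be its number of edges.

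Following [1], a set $S$ of candidate links is *feasible* if every terminal $v\ne r$ has a path to $r$ in $S\cup T$ that shares no edge with $P(v)$ and visits no terminal with level greater than $level(v)$. The *$L$-Level Fat Tree* problem asks for a feasible set of minimum weight when all levels are at most $L$. We assume that a feasible set exists.

A *relay path* for $v$ is a simple path in $G$ from $v$ to a terminal $u\neq v$ with $level(u)\le level(v)$, all of whose internal nodes are Steiner nodes.

***Theorem** 1:* A set $S$ is feasible if and only if it contains a relay path for every terminal other than the root.

*Proof:* See Appendix A. ■

In the *Concave $L$-Level Fat Tree* problem, each terminal other than the root sends one unit along a relay path of our choice. The *load* $x_e$ is the number of these paths that use $e$, in either direction, and we minimize $\sum_e g_e(x_e)$. Each $g_e$ is concave and nondecreasing, has $g_e(0)=0$, and is given by a table of rational values. The existing tree remains free to use.

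An instance is *$\gamma$-bounded* if $g_e(2)\le\gamma\, g_e(1)$ for all $e$. The case $\gamma=1$ is that of fixed costs, and every instance is 2-bounded.

## IV. Level-by-Level Approach

### A. Algorithm

We use the following result of [1], [2]: *given a graph with terminals and nonnegative rational edge weights, one can find in polynomial time a minimum-weight subgraph in which every terminal is connected to another terminal.* This is the Terminal Backup problem.

```
1: for j = 1, ..., L do
2:    G_j ← G without the terminals of level greater than j
3:    attach a new terminal, by an edge of weight 0,
      to each terminal of level less than j
4:    S_j ← an optimal Terminal Backup solution of G_j,
      without the edges added in line 3
5: end for
6: return S_1 ∪ ... ∪ S_L
```

**Algorithm 1:** Level_By_Level

Line 3 satisfies the terminals of level less than $j$ at no cost. Hence $S_j$ is a cheapest set containing a relay path for every terminal of level $j$. By Theorem 1, the output is feasible.

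### B. Theoretical Properties

Given an edge set $U$, split each terminal into one copy for each incident edge of $U$. We call the components of the resulting edge set the *pieces* of $U$.

***Lemma** 1:* Let $U$ be an inclusion-minimal edge set containing relay paths for a given set of terminals. Then every piece of $U$ is a tree whose leaves are copies of distinct terminals and whose internal nodes are Steiner nodes.

*Proof:* A terminal $v$ has a relay path exactly when some piece contains a copy of $v$ and a copy of another terminal of level at most $level(v)$. This property survives the deletion of an edge on a cycle of a piece, or of the edge at a Steiner leaf. It also survives the deletion of the edge at a second copy of a terminal in the same piece. By minimality, no such edge exists. ■

The next lemma says that an edge has to be paid in full for only one level, and in half for each of the others.

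***Lemma** 2:* Let $J\subseteq\{1,\dots,L\}$ be nonempty, and let $U$ contain a relay path for every terminal with level in $J$. Then
$$\sum_{j\in J}w(S_j)\le\frac{|J|+1}{2}\,w(U).$$

*Proof:* We may take $U$ minimal. For a piece $K$, let $K_j$ be the smallest subtree containing its leaves of level at most $j$. It has no edges if there are fewer than two such leaves. As edge sets, $K_0\subseteq K_1\subseteq\dots\subseteq K_L$.

Suppose that $K_j$ has an edge. We claim that some $X\subseteq K_j$ connects every leaf of level $j$ to another leaf of $K_j$ and satisfies
$$w(X)\le w(K_j\setminus K_{j-1})+\tfrac12 w(K_{j-1}).\tag{1}$$

If $K_{j-1}$ has no edges, take $X=K_j$. Otherwise, each leaf of level $j$ is joined to $K_{j-1}$ by a path in $K_j\setminus K_{j-1}$. Let $A$ be the set of nodes where these paths end. They are internal nodes of $K_{j-1}$, because the leaves of $K_{j-1}$ are leaves of $K$.

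Root $K_{j-1}$ at a leaf. Give each edge the parity of the number of nodes of $A$ on the path from this leaf to the upper end of the edge, inclusive. Both parities occur at each node of $A$. At any other internal node, all edges have the same parity.

Let $Y$ be the lighter parity class. From any node of $A$, we can follow $Y$ without turning back until we reach a leaf of $K_{j-1}$ or another node of $A$. In the latter case we continue to a leaf of level $j$ attached there. Thus $X=(K_j\setminus K_{j-1})\cup Y$ proves the claim.

For $j\in J$, every terminal of level $j$ is a leaf of some $K_j$ that has an edge. The sets $X$ of all pieces therefore provide relay paths for level $j$, so $w(S_j)$ is at most the sum of (1) over the pieces. An edge lies in $K_j\setminus K_{j-1}$ for at most one $j$. Its total coefficient is thus at most $1+(|J|-1)/2$. ■

***Theorem** 2:* Algorithm 1 is an $(L+1)/2$-approximation for $L$-Level Fat Tree.

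*Proof:* Apply Lemma 2 to an optimal solution, with $J=\{1,\dots,L\}$. ■

### C. Concave Link Costs

***Theorem** 3:* Concave $L$-Level Fat Tree has a polynomial-time $(\lceil L/2\rceil+1)$-approximation. On $\gamma$-bounded instances with $L=1$, the ratio is at most $\gamma$.

*Proof:* Run Algorithm 1 with $w_e=g_e(2)$, and prune each $S_j$ until it is minimal. Order the leaves of each piece of $S_j$ cyclically by a depth-first search. Each terminal of level $j$ picks one piece that contains it and sends its unit to the next leaf. These are relay paths, and they use each edge at most once in each direction. Since each $g_e$ is subadditive, the total cost is at most $\sum_j w(S_j)$.

Let $x_e$ be the loads of an optimal solution. Then $w_e\le\gamma g_e(x_e)$ if $x_e=1$, and $w_e\le g_e(x_e)$ if $x_e\ge2$. For $L=1$ we have $w(S_1)\le\sum_{e:x_e\ge1}w_e$, which gives the ratio $\gamma$.

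For $L\ge2$, divide the levels into sets $J_1,J_2$ of sizes $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$. Let $U_i$ be the union of the optimal relay paths of the terminals with level in $J_i$, and apply Lemma 2 to both sets.

- An edge with $x_e=1$ lies in only one $U_i$. It is charged at most $\frac12(\lceil L/2\rceil+1)\cdot2g_e(x_e)$.
- An edge with $x_e\ge2$ is charged at most $\frac12(L+2)g_e(x_e)$.

Both charges are at most $(\lceil L/2\rceil+1)g_e(x_e)$. ■

## V. Lower Bound for Multi-Level Fat Trees

### A. Rainbow Crossings

In a graph with two distinguished nodes, called *poles*, a *crossing* is a simple path between the poles. A *colored network* is such a graph whose edges are colored from a set $C$, and in which every crossing has exactly $|C|$ edges. A crossing is *rainbow* if it contains every color.

***Lemma** 3:* For every fixed $\delta\in(0,1)$, it is NP-hard to distinguish the following cases for a colored network $\Gamma$ with $k$ colors.

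- YES: $\Gamma$ has a rainbow crossing.
- NO: Every crossing of $\Gamma$ has at most $\delta k$ distinct colors.

*Proof:* See Appendix B. ■

### B. The Nested Network

Fix an integer $p\ge2$. From $\Gamma$ we build a graph $N$ in $p$ stages.

*1) Blocks:* Start with one copy of $\Gamma$, the *block of rank 1*. Call one of its poles *inner* and the other *outer*. For $j=2,\dots,p$, replace every edge of every block of rank $j-1$ by two new copies of $\Gamma$ in series. These copies are blocks of rank $j$. Their common middle node is the inner pole of both, and the ends of the replaced edge are their outer poles.

The edges of the final graph $N$ have weight 1. From now on, a block includes everything that was substituted into it.

A block meets the rest of $N$ only at its poles. A crossing of a block of rank $j<p$ is therefore a crossing of $\Gamma$ in which each edge is replaced by crossings of two blocks of rank $j+1$. Hence every crossing of a block of rank $j$ has weight
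$$\ell_j=k(2k)^{p-j}.$$
Put $W=\ell_1$.

*2) Types:* The type of the block of rank 1 is the empty sequence. If a block has type $\tau$, the two blocks that replace one of its edges of color $c$ have types $(\tau,c,1)$ and $(\tau,c,2)$. Many blocks can have the same type.

*3) Clients:* One client of rank 1 *owns* the block of rank 1. For $j\ge2$, there is a client $(\tau,c)$ of rank $j$ for each type $\tau$ of rank $j-1$ and each color $c$. It owns all blocks of types $(\tau,c,1)$ and $(\tau,c,2)$. An edge set *serves* a client if it contains a crossing of a block that the client owns.

The *price* of a client $v$ of rank $j$ is $\ell(v)=\ell_j$, the cost of serving it alone. There are $(2k)^{j-1}/2$ clients of rank $j\ge2$, and their prices add up to $W/2$. The sum of all prices is therefore
$$\Lambda=\frac{p+1}{2}\,W.$$
For fixed $p$, the construction takes polynomial time.

***Lemma** 4:* In the YES case, a single path of weight $W$ serves all clients. In the NO case, every edge set $S$ of $N$ satisfies
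$$w(S)\ge\sum_{v\text{ served by }S}\ell(v)-\delta p^2W.$$

*Proof:* In the YES case, follow a rainbow crossing in the block of rank 1, and recursively in every block on the way. By induction on the rank, this path crosses one block of each type.

In the NO case, we select crossings rank by rank. Call a client of rank $j$ *helped* if a crossing selected at a smaller rank contains an edge of a block that the client owns. For each client of rank $j$ that is served but not helped, select one crossing in $S$ of one of its blocks.

The selected crossings are pairwise edge-disjoint. For equal ranks, this holds because they lie in different blocks. For different ranks, it holds because helped clients are skipped. Thus $w(S)$ is at least the total price of the served clients that are not helped.

It remains to bound the total price of the helped clients. Consider a selected crossing of a block of rank $i$ and type $\tau$. The underlying crossing of $\Gamma$ has at most $\delta k$ colors. Any client of rank $j>i$ that it helps has a name beginning with $(\tau,c)$, for one of these colors $c$. For each $c$ there are $(2k)^{j-i-1}$ such names. The clients of rank $j$ helped by this crossing therefore have total price at most
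$$\delta k(2k)^{j-i-1}\ell_j=\delta\ell_i/2.$$

The selected crossings have total weight at most $\Lambda\le pW$. Summing over them and over the ranks $j$, the helped clients have total price at most $\delta p^2W$. ■

***Lemma** 5:* Let $v$ be a client of rank $j$, and let $x$ be the inner pole of one of its blocks. Let $Q$ be a simple path in $N$ that starts at $x$ and does not serve $v$. If a block of rank at most $j$ has a pole on $Q$, then the block is owned by $v$ and that pole is its inner pole.

*Proof:* Let $B$ be the union of the blocks of rank $j$ with inner pole $x$. There is one such block if $j=1$, and there are two otherwise. All are owned by $v$.

The path $Q$ can leave $B$ only through an outer pole of these blocks. Being simple, it cannot reach such a pole without crossing one of them. So it stays in $B$ and avoids those poles.

The node $x$ was created at stage $j$, and is a pole of no other block of rank at most $j$. Every other node of $Q$ was created either at stage $j$ as a non-pole node of a copy of $\Gamma$, or at a later stage. Such a node can be a pole only of blocks of rank greater than $j$. ■

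### C. The Reduction

***Theorem** 4:* For every fixed $L\ge2$ and $0<\varepsilon\le(L-1)/2$, it is NP-hard to approximate $L$-Level Fat Tree within $(L+1)/2-\varepsilon$. This holds even if all weights are 0 or 1 and only one terminal has level 1.

*Proof:* Build $N$ with $p=L$ and $\delta=\varepsilon/(2L^2)$. All nodes of $N$ are Steiner nodes. Add the following terminals and links, with all new links of weight 0.

- Each client of rank $j$ becomes a terminal of level $j$, joined to the inner poles of its blocks.
- The root $t_1=r$ is joined to the outer pole of the block of rank 1.
- For $2\le j\le L$, a terminal $t_j$ of level $j$ is joined to the outer poles of all blocks of rank $j$. It is also joined to $r$ through a private Steiner node.

To obtain $T$, make the client of rank 1 the only child of $r$. For $j\ge2$, make all terminals of level $j$ children of one client of rank $j-1$.

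In the YES case, buy the path from Lemma 4 and all links of weight 0. Each client of rank $j$ has a relay path to $t_j$ across one of its blocks. Each $t_j$ with $j\ge2$ has a relay path to $r$. By Theorem 1, the optimum is at most $W$.

In the NO case, let $S$ be feasible and let $v$ be a client of rank $j$. A relay path for $v$ enters $N$ at the inner pole of one of its blocks, follows a path $Q$ in $N$, and leaves over one more link. It ends at another client of rank at most $j$, or at some $t_i$ with $i\le j$. So the last node of $Q$ is a pole of a block of rank at most $j$, and either that block is not owned by $v$ or the pole is outer. By Lemma 5, $Q$ serves $v$.

Thus $S$ serves all clients, and Lemma 4 gives
$$w(S)\ge\Lambda-\delta L^2W=\Big(\frac{L+1}{2}-\frac\varepsilon2\Big)W.$$
An algorithm with ratio $(L+1)/2-\varepsilon$ would distinguish the two cases of Lemma 3. ■

Theorems 2 and 4 show that the threshold is exactly $(L+1)/2$. In particular, no constant ratio is possible for unbounded depth unless P = NP.

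## VI. Lower Bound for Concave Link Costs

With one level, any terminal may relay any other, so the ranks must be enforced through the costs. We use two types of link. A *fixed* link costs 1 at every positive load. A *metered* link of length $\lambda$ costs
$$\lambda\big(1+(\gamma-1)(x-1)\big)$$
at load $x\ge1$. For $1<\gamma\le2$, both types are concave and $\gamma$-bounded.

***Theorem** 5:* For every fixed rational $\gamma\in(1,2]$ and $0<\varepsilon\le\gamma-1$, it is NP-hard to approximate Concave 1-Level Fat Tree within $\gamma-\varepsilon$ on $\gamma$-bounded instances. This holds even if every link is fixed or metered.

*Proof:* Build $N$ with a constant $p$, to be chosen below, and $\delta=1/p^2$. Its nodes are Steiner nodes and its edges are fixed links. Put $\lambda_j=(p+1)^{j-p}$ for $0\le j\le p$, and add the following.

- For each client $v$ of rank $j$, add a group of $\ell_j/\lambda_j$ terminals. Join each of them to the inner poles of the blocks of $v$ by metered links of length $\lambda_j$.
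- Join each outer pole to the root by a metered link of length $\lambda_{j-1}$, where $j$ is the least rank of a block of which it is the outer pole.

All the new terminals are children of the root in $T$. The group sizes are integers of polynomial magnitude. In every solution, the first links of the relay paths of the group of $v$ have total length $\ell(v)$. Hence all first links together have length $\Lambda$.

In the YES case, each terminal follows the path from Lemma 4 across a block of its client, and then takes the link to the root. Its last link is at most $1/(p+1)$ times as long as its first. A metered link costs at most its length times its load. So the optimum is at most
$$W+\Lambda+\frac{\Lambda}{p+1}=\frac{p+4}{2}\,W.\tag{2}$$

In the NO case, take any solution, and let $S$ be the set of fixed links that it uses. Every metered link has a terminal as an end, so it can only be the first or the last link of a relay path. Suppose that it is the first link of $a$ paths and the last link of $b$ paths. Then $a\le1$, and since $\gamma\le2$, its cost is at least $\lambda(a+(\gamma-1)b)$. The metered links therefore cost at least $\Lambda$ plus $\gamma-1$ times the sum, over all paths, of the length of the last link.

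Suppose that $S$ does not serve a client $v$ of rank $j$. By Lemma 5, each relay path from its group ends in one of two ways. It reaches a terminal in a group of rank at least $j$, or it reaches the root from a node that is an outer pole only at ranks greater than $j$. In both cases its last link has length at least $\lambda_j$. The last links of this group thus contribute at least $\ell(v)$.

Adding the cost of $S$ from Lemma 4, and using $\gamma-1\le1$, the solution costs at least
$$\Lambda+(\gamma-1)\sum_{v\text{ not served}}\ell(v)+\sum_{v\text{ served}}\ell(v)-W\;\ge\;\gamma\Lambda-W.\tag{3}$$

The ratio of (3) to (2) is $(\gamma(p+1)-2)/(p+4)$. It exceeds $\gamma-\varepsilon$ for a large enough constant $p$. ■

Theorems 3 and 5 give the threshold $\gamma$ for one level, and the threshold 2 for at most two levels with arbitrary concave costs. Fixed costs are concave, so Theorem 4 supplies the remaining lower bound in Table I.

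Theorem 5 depends on adding the loads in the two directions. If only the larger directional load is charged, the routing in Theorem 3 puts load at most one on each link for each level. Running Algorithm 1 with $w_e=g_e(1)$ then gives the ratio $(L+1)/2$, which is optimal by Theorem 4.

## VII. Conclusion

The exact algorithm for Terminal Backup, applied to each level separately, achieves the best possible constant ratio for every fixed depth unless P = NP. Each additional level raises that ratio by exactly one half. The same algorithm gives the optimal ratio for one or two levels with unit demands and arbitrary link-dependent concave costs.

For such costs and $L\ge3$, our bounds differ by $1/2$ when $L$ is even and by 1 when $L$ is odd. Our lower bounds do not cover geometric instances, or concave instances in which all links have the same cost function per unit length.

## Appendix

### A. Proof of Theorem 1

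*Proof:* Suppose that $S$ is feasible, and take a simple backup path of $v$. It cannot begin with an edge of $T$: the edge to the parent lies in $P(v)$, and the other tree edges lead to a greater level. No edge of $T$ meets a Steiner node. So the part of the path up to the next terminal is a relay path in $S$.

For the converse, we use induction on the level. Let a relay path for $v$ end at $u$, and let $a$ be the nearest common ancestor of $u$ and $v$ in $T$. Since $u\ne v$ and $level(u)\le level(v)$, the node $a$ is a proper ancestor of $v$. Follow the relay path, and then the tree path from $u$ to $a$. Neither uses an edge of $P(v)$.

If $a\ne r$, continue along the backup path of $a$, which exists by induction. This path avoids $P(a)$. It also avoids $P(v)\setminus P(a)$, because each edge there has an end of level greater than $level(a)$. The resulting walk visits no terminal of level greater than $level(v)$, so it contains the required path. ■

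### B. Proof of Lemma 3

An instance of *Label Cover* consists of a bipartite graph $(X,Y,F)$ without isolated nodes, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_f:\Sigma\to\Sigma'$ for each $f\in F$. A labeling $\phi$ assigns labels from $\Sigma$ to $X$ and from $\Sigma'$ to $Y$. It satisfies $f=(a,b)$ if $\pi_f(\phi(a))=\phi(b)$.

The PCP theorem [17] and parallel repetition [18] give the following: *for every $\sigma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges (YES) from instances where every labeling satisfies at most a $\sigma$ fraction (NO).*

*1) Constants:* Let $q_0=0$ and $q_{h+1}=((1+q_h)/2)^2$. Then $q_h<1$ and $q_{h+1}-q_h=(1-q_h)^2/4$, so $q_h$ increases to 1. Choose $H$ with $q_H\ge1-\delta/2$, and put $\eta=\delta/(2H)$. Choose $M$ with $q_H^M\le\eta$, and take $\sigma=\eta/M^2$. We use the convention $0^0=1$.

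*2) The Basic Network:* The color set is $C=F\times\{0,1\}^{\Sigma'}$. Associate a set of colors with each node and label.

- For $a\in X$ with label $\alpha$, take all $(f,y)$ with $a\in f$ and $y_{\pi_f(\alpha)}=1$.
- For $b\in Y$ with label $\beta$, take all $(f,y)$ with $b\in f$ and $y_\beta=0$.

For each node, form a bundle of parallel paths, one per label, each having one edge of every color in its set. Put the bundles in series and call the result $D$.

Crossings of $D$ correspond to labelings, and each has $2|F|\cdot2^{|\Sigma'|-1}=|C|$ edges. So $D$ is a colored network. If a labeling satisfies $f$, its crossing contains every color $(f,y)$ exactly once. Thus $D$ has a rainbow crossing in the YES case.

In the NO case, take any $m\ge0$ crossings of $D$, with repetitions allowed. Let $m_c$ be the total number of times that they use color $c$. We claim that for $0\le h<H$,
$$\frac1{|C|}\sum_{c\in C}q_h^{\,m_c}\ge q_{h+1}^{\,m}-\eta.\tag{4}$$

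If $m>M$, the right side is at most 0. Otherwise, let $\phi_1,\dots,\phi_m$ be the corresponding labelings. Call $f=(a,b)$ *matched* if $\pi_f(\phi_i(a))=\phi_{i'}(b)$ for some $i,i'$. Each pair $(i,i')$ defines a labeling, using $\phi_i$ on $X$ and $\phi_{i'}$ on $Y$. So at most a fraction $m^2\sigma\le\eta$ of the edges are matched.

For an unmatched edge $f=(a,b)$ and $\beta\in\Sigma'$, put
$$n_\beta=|\{i:\pi_f(\phi_i(a))=\beta\}|+|\{i:\phi_i(b)=\beta\}|.$$
At most one of the two terms is nonzero, and $\sum_\beta n_\beta=2m$. Hence $m_{(f,y)}=\sum_\beta n_\beta\xi_\beta$, where $\xi_\beta=y_\beta$ if the first term is nonzero and $\xi_\beta=1-y_\beta$ otherwise. For a uniformly random $y$, the $\xi_\beta$ are independent fair bits. By convexity of $z\mapsto z^{n_\beta}$,
$$\mathbb E_y\,q_h^{\,m_{(f,y)}}=\prod_\beta\frac{1+q_h^{\,n_\beta}}2\ge\Big(\frac{1+q_h}2\Big)^{2m}=q_{h+1}^{\,m}.$$
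Averaging over $f$ proves (4).

*3) Amplification:* Let $\Gamma_0$ be a single colored edge. Obtain $\Gamma_{h+1}$ from $D$ by replacing each edge of color $c$ by a new copy of $\Gamma_h$, in which each color $c'$ is renamed $(c,c')$.

A copy meets the rest of the graph only at its poles. So a crossing of $\Gamma_{h+1}$ is a crossing of $D$ with each edge replaced by a crossing of $\Gamma_h$. By induction, each $\Gamma_h$ is a colored network, and it has a rainbow crossing in the YES case.

In the NO case, we show for all $h\le H$ and $m\ge0$ that any $m$ crossings of $\Gamma_h$ together miss at least a fraction $q_h^m-h\eta$ of its colors. This is clear for $h=0$.

Given $m$ crossings of $\Gamma_{h+1}$, define $m_c$ from the underlying crossings of $D$. The colors $(c,\cdot)$ that are used come from exactly $m_c$ crossings of copies of $\Gamma_h$. By induction, at least a fraction $q_h^{m_c}-h\eta$ of the colors $(c,\cdot)$ are missed. Averaging over $c$ and applying (4) gives $q_{h+1}^m-(h+1)\eta$, as required.

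Finally, take $\Gamma=\Gamma_H$ and $m=1$. In the NO case, every crossing misses at least a fraction $q_H-H\eta\ge1-\delta$ of the colors. Since $H$ and the alphabets depend only on $\delta$, the reduction takes polynomial time. ■
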